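\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title{Hierarchical matrix approximation of three-dimensional lattice diffusion problems with independent high-contrast coefficients}
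\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse of the seven-point diffusion matrix with $n$ unknowns when the edge coefficients are independent and identically distributed. It is shown that the inverse has an $\cH^2$-matrix approximation of relative accuracy $\eps$ on the standard octree with the following expected storage, up to powers of $\log(n/\eps)$. For log-uniform coefficients of contrast $\kappa$ it is at most $n\sqrt{1+\log\kappa}$, with a similar bound for log-normal coefficients. For two-phase media of arbitrary contrast it is at most $n$ on average over the volume fraction. For every distribution it is at most $n^{10/9}$. Deterministic coefficients can require storage of order $n^{4/3}$.
\end{abstract}

\section{Introduction}
Many direct solvers and preconditioners for diffusion in heterogeneous media rely on the low numerical rank of off-diagonal blocks of the inverse stiffness matrix. \textit{Hierarchical ($\cH$-) matrices}~\cite{Hack} and their variant with nested bases, the \textit{$\cH^2$-matrices}~\cite{HKS}, exploit this property on a block partition that depends only on the geometry. Whether such a partition suffices when the coefficient varies over many orders of magnitude is a question about Green's function.

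Bebendorf and Hackbusch~\cite{BH} proved that Green's function for a bounded measurable coefficient in $d$ dimensions has separable approximations of accuracy $\eps$ and rank $k\sim\kappa^{d/2}|\log\eps|^{d+1}$ on well-separated domains. Here $\kappa$ is the contrast, i.e.\ the ratio of the ellipticity bounds. Nested bases were treated by B\"orm~\cite{Boerm}, and a fully discrete analysis is given in~\cite{FMP}. The power of the logarithm was lowered by Ma~\cite{Ma}. The recent estimate of local Kolmogorov widths by Hauck, Ma and Peterseim~\cite{HMP} corresponds to $k\sim(\sqrt\kappa\,|\log\eps|)^{d-1}$. All these bounds grow like a power of $\kappa$.

The starting point of this article is the work~\cite{Beb} of Bebendorf, who set out to explain why this growth is not seen in computations. In his three-dimensional experiments with random inclusions, the storage stays bounded as the number and the amplitude of the inclusions increase. He proposed that the contrast enters the rank only logarithmically, for every coefficient. On the lattice this fails already for parallel fibers; see Example~\ref{ex:fib}.\footnote{The $L^2$-estimate in the 2014 version of~\cite{Beb} uses a lemma from its appendix which bounds the norm of a harmonic function by its norm on a subdomain. Harmonic polynomials of high degree violate this bound. No result of~\cite{Beb} is used here.} An explanation therefore has to use some property of the medium, and the experiments suggest randomness.

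Low-rank estimates under geometric conditions on inclusions are given in~\cite{Li}, and quantitative homogenization of media with high-contrast random inclusions is studied in~\cite{BCCV}. For general random coefficients, Armstrong and Kuusi~\cite{AK} and Armstrong, Kuusi and Loher~\cite{AKL} bound the scale at which homogenization sets in, in the latter work by a power of $\kappa$. A hierarchical matrix, however, contains blocks of all sizes, and at high contrast all of them may lie below that bound.

The aim of this article is to estimate the ranks at all scales, for the standard lattice model of a random medium. Let the edges of $\Z^d$, $d\geq2$, carry independent, identically distributed conductances $c_e\in(0,\infty)$. No moments are assumed. On $\Omega:=\{1,\dots,2^J\}^d$, $n:=|\Omega|$, consider
\begin{equation}\label{eq:op}
(\cL v)(x):=\sum_{y\sim x}c_{xy}\,(v(x)-v(y)),\qquad v=0\text{ outside }\Omega,\qquad G:=\cL^{-1}.
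\end{equation}
Some of our bounds involve the number
\begin{equation}\label{eq:beta}
\beta:=\sup_{\tau>0}\frac{\E Z_\tau\;\E(1-Z_\tau)}{\E[Z_\tau(1-Z_\tau)]}\in[1,\infty],\qquad Z_\tau:=\frac{c_e}{c_e+\tau}.
\end{equation}
It is at most $1+\frac14\log\kappa$ if $\log c_e$ is uniform on $[0,\log\kappa]$, and at most $1+2\sigma$ if $\log c_e$ is normal with variance $\sigma^2$; see Example~\ref{ex:beta}. We also consider the \textit{inclusion model}, a lattice counterpart of the experiments in~\cite{Beb}. In it, $c_e=1$ with probability $1-p$, and otherwise $c_e$ is drawn from a fixed, arbitrary law on $[1,\kappa]$. We denote by $L$ the number of intervals $[2^i,2^{i+1})$ needed to cover the possible values of $c_e$. Thus $L\leq1+\log_2\kappa$, and $L\leq2$ for two-phase media.

The interaction of a cube of side $R$ with its far field has rank $O(R^{d-1})$ for trivial reasons. It will be shown that its expected numerical rank is at most
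\[
\min\{R^{d-4/3},\,\beta R^{d-2}\}
\]
up to powers of $\log R$ and $|\log\eps|$, with constants that depend only on $d$. For $d=3$ this leads to an $\cH^2$-matrix $\tilde G$ on the standard octree with $\|G-\tilde G\|_2\leq\eps\|G\|_2$, whose storage satisfies
\begin{equation}\label{eq:main1}
\E\,\mathrm{stor}(\tilde G)\leq C\,n\,\min\{n^{1/9},\sqrt\beta\}\,\log^C(n/\eps)
\end{equation}
for every distribution, and
\begin{equation}\label{eq:main2}
\int_0^1\E_p\,\mathrm{stor}(\tilde G)\,\mathrm{d}p\leq C\,L^2\,n\,\log^C(n/\eps)
\end{equation}
for the inclusion model. The constant $C$ is absolute. Hence the behavior sought in~\cite{Beb}, logarithmic-linear complexity with at most logarithmic influence of the contrast, holds in three dimensions for log-uniform and log-normal media, and on average over $p$ for the inclusion model. To our knowledge, no bound below the order $R^{2}$ that is uniform in the distribution was known for the ranks in three dimensions.

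The results have three limitations. They concern the model~\eqref{eq:op} with independent edges. Like those of~\cite{BH,Beb}, they assert the existence of approximations and do not analyze an algorithm that computes them. Finally, we do not prove logarithmic-linear storage uniformly over all distributions; our uniform bound has the exponent $10/9$.

Several ideas of the proof come from percolation theory. The fluctuation estimate in Lemma~\ref{lem:sens} adapts the argument of Aizenman, Kesten and Newman~\cite{AKN} (see also~\cite{GGR}) from clusters to random walks. Cerf~\cite{Cerf} used that argument to bound the number of clusters crossing an annulus. Our randomly grounded points play the role of the ghost field in Hutchcroft's version~\cite{Hut} of it. Contacts between crossings of two independent percolation configurations are used in~\cite{OneArm}. The expansion of traces into loops is standard; see~\cite{LeJan}.

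Sect.~\ref{sec:hmat} reviews the matrix format and reduces the storage estimate to a count of singular values. Sect.~\ref{sec:trans} contains the main estimate, a bound on the number of modes that pass through a random layer. It is applied to Green's function in Sect.~\ref{sec:green}. Two auxiliary lemmas are proved in the Appendix.

Throughout, distances are measured in the maximum norm and $0<\eps\leq1/2$. The letter $C$ denotes constants that depend only on $d$.

\section{Hierarchical matrices with nested bases}\label{sec:hmat}
\subsection{Clusters and blocks}
The clusters are the dyadic subcubes of $\Omega$, down to single points. The \emph{far field} of a cluster $b$ of side $R$ is
\[
b^*:=\{x\in\Omega:\dist(x,b)>R\}.
\]
A block $b\times\tilde b$ of two clusters of equal size is \emph{admissible} if $\tilde b\subset b^*$. The block partition is obtained by subdividing $\Omega\times\Omega$ until every block is admissible or has a single entry. Each cluster is the row cluster of at most $6^d$ blocks.

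A \emph{cluster basis} is a family of matrices $U_b\in\R^{b\times k_b}$ such that $U_b|_{b'}=U_{b'}E_{b'}$ with a transfer matrix $E_{b'}$ whenever $b'$ is a son of $b$. A matrix $\tilde G$ is an \emph{$\cH^2$-matrix} if each admissible block of the partition has the form $U_bS_{b\tilde b}U_{\tilde b}^T$. Only the transfer and coupling matrices, the bases of the leaves and the inadmissible entries are stored. Hence
\begin{equation}\label{eq:stor}
\mathrm{stor}(\tilde G)\leq C\Big(n+\sum_bk_b^2\Big),
\end{equation}
and the right-hand side also bounds the cost of a matrix-vector product.

\begin{example}\label{ex:fib}
Let $c_e=1$ on the edges parallel to the first axis and $c_e=n^{-10}$ on all others. Up to an error $O(n^{-8})$ in the spectral norm, $G$ is a direct sum of one-dimensional Green's matrices. Take two clusters of side $R=2^J/4$ that differ by a shift of $2R$ along the first axis. Their block has $R^{d-1}$ singular values comparable to $\|G\|_2$. For $d=3$ and a fixed small accuracy, its coupling matrix alone has at least of the order of $n^{4/3}$ entries, although $\log\kappa=10\log n$.
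\end{example}

\subsection{Ranks in the energy norm}
Equip $\R^\Omega$ with the inner product $\langle v,w\rangle:=v^T\cL w$. The columns $G_x$ of $G$ satisfy $\langle G_x,G_y\rangle=G(x,y)$. For $X\subset\Z^d$ let $P_X$ be the orthogonal projection onto
\[
\mathrm{span}\{G_x:x\in X\cap\Omega\}=\{v:\cL v=0\text{ in }\Omega\setminus X\}.
\]
Thus $P_Xv$ is the $\cL$-harmonic extension of $v|_X$. We define $k_b(\eps)$ as the number of singular values of $P_{b^*}P_b$ that exceed $\eps$.

\begin{lem}\label{lem:h2}
Let $\Delta$ be the diagonal of $G$ and $\eps':=\eps/(2(J+1)n)$. There is an $\cH^2$-matrix $\tilde G$ with ranks $k_b=k_b(\eps')$ such that
\begin{equation}\label{eq:err}
\|\Delta^{-1/2}(G-\tilde G)\Delta^{-1/2}\|_F\leq\eps.
\end{equation}
In particular, $\|G-\tilde G\|_2\leq\eps\|G\|_2$.
\end{lem}
\begin{proof}
Let $\Pi_b$ be the orthogonal projection onto the first $k_b$ left singular vectors of $P_{b^*}P_b$. Then $\|(P_{b^*}-\Pi_b)P_b\|\leq\eps'$. For $x\in b$ define $z_b(x):=\Pi_bG_x$ if $b$ is a leaf, and otherwise $z_b(x):=\Pi_bz_{b'}(x)$, where $b'$ is the son containing $x$. Let row $x$ of $U_b$ consist of the coordinates of $z_b(x)$ in a basis of the range of $\Pi_b$. This is a cluster basis.

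Since $b^*\subset b'^*$, we have $\Pi_bP_{b'^*}=\Pi_b$ and
\[
z_b(x)-P_{b^*}G_x=\Pi_b\big(z_{b'}(x)-P_{b'^*}G_x\big)+(\Pi_b-P_{b^*})G_x.
\]
By induction, this vector has norm at most $(J+1)\eps'G(x,x)^{1/2}$. For $y\in b^*$ we obtain
\[
|G(x,y)-\langle z_b(x),G_y\rangle|\leq(J+1)\eps'\,G(x,x)^{1/2}G(y,y)^{1/2}.
\]
Consider an admissible block of $\Delta^{-1/2}G\Delta^{-1/2}$. Projecting its columns onto the range of $\Delta^{-1/2}U_b$ in the Euclidean sense changes it by at most $(J+1)\eps'(|b||\tilde b|)^{1/2}$ in the Frobenius norm. The same holds for its rows and $\Delta^{-1/2}U_{\tilde b}$. Applying both projections at most doubles the error. Summing the squared errors over the blocks gives~\eqref{eq:err}.
\end{proof}

\section{Transmission through a random layer}\label{sec:trans}
Let $D\subset\Z^d$ be a cube with $N$ points, regarded as a network without boundary conditions. For a finite set $X$ write
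\[
\cE_X(f):=\sum_{e=xy\subset X}c_e|\nabla_ef|^2,\qquad \nabla_ef:=f(x)-f(y).
\]
The random walk on a network jumps from $x$ to $y$ with probability $c_{xy}/\pi(x)$, where $\pi(x)$ is the sum of the conductances at $x$. We use the standard relations between networks and walks~\cite[Ch.~2]{LP}. In particular, the effective conductance between two disjoint sets is the least energy of a function equal to $0$ on the first and to $1$ on the second. It is also the sum of $\pi(w_0)$ times the probability of $w$, taken over all paths $w$ from the first set to the second that visit neither in between.

Let $\varrho\geq1$ be an integer and let $A\neq\emptyset$ be such that $D$ contains all lattice points within distance $\varrho$ of $A$. Set $B:=\{x\in D:\dist(x,A)\geq\varrho\}$. Denote by $h_X(x,y)$ the probability that the walk from $x$ first meets $X$ at $y$. This section is devoted to the \emph{transmission number}
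\begin{equation}\label{eq:T}
T:=\sum_{x\in A}\sum_{y\in B}h_B(x,y)\,h_A(y,x)\leq N.
\end{equation}
Informally, $T$ counts the mutually insulated channels between $A$ and $B$.

The plan is as follows. The probability of a given path of the walk depends only on the edges that touch it, so that elsewhere the medium is unbiased. If channels are abundant, then by the symmetry of the lattice many of them run into the path. At each such contact, a single edge has a large influence on an effective conductance. The total influence of all edges, however, can be bounded from above.

We use the parameters
\[
\Lambda:=\lceil C_*\log N\rceil,\qquad \ell:=\lfloor\varrho/(100\Lambda^4)\rfloor,\qquad r_i:=20\,i\Lambda^2\ell,\quad i=1,\dots,\Lambda.
\]
Several error terms below decay exponentially in $\Lambda$ at a rate depending only on $d$. The constant $C_*$ is chosen so large that they are smaller than the required negative powers of $N$. In all lemmas of this section we assume $\ell\geq\Lambda$.

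\subsection{Random grounding}
Let $V_j:=\{x:\dist(x,A)\leq jr_\Lambda\}$, $j=0,\dots,\Lambda$. Since $\Lambda r_\Lambda\leq\varrho/5$, these sets have distance at least $r_\Lambda$ from $B$, and their points have all $2d$ neighbors in $D$.

Fix $j<\Lambda$ and a power of two $s\in[\ell,2N]$, and write $V':=V_j$, $V:=V_{j+1}$. Each point $x\in\Z^d$ is \emph{marked} independently with probability $1/s$, and $\zeta_x$ is the indicator of this event. We call $\omega=(c,\zeta)$ the environment.

Given a \emph{root} $o\in V'$, we \emph{ground} the marked points of $V\setminus\{o\}$, i.e.\ the walk is killed there. Let $\cC_\infty\geq0$ be the effective conductance in $D$ between $o$ and the grounded points. Let $\cC_i$ be the same quantity when all points at distance at least $r_i$ from $o$ are grounded as well. Decomposing the walk into excursions from $o$ shows that
\[
\psi_o:=1-\cC_\infty/\cC_\Lambda
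\]
is the probability that the walk from $o$ reaches distance $r_\Lambda$ and afterwards returns to $o$ alive. Set
\begin{equation}\label{eq:W}
W=W(j,s):=\frac1s\sum_{o\in V'}\E\psi_o\leq\frac Ns.
\end{equation}

\begin{lem}\label{lem:red}
It holds that $\E T\leq32\sum_{j,s}W(j,s)$.
\end{lem}
\begin{proof}
By~\eqref{eq:T}, $T$ is the sum of the probabilities of the closed paths $\gamma$ that start in $A$, run until they meet $B$, and then run until they meet $A$. Let $n_j$ be the number of points of $\gamma$ in $V_j$. Since $n_0\geq1$ and $2^\Lambda>N$, there is $j<\Lambda$ with $n_{j+1}\leq2n_j$. Choose the power of two $s$ with $n_{j+1}\leq s<2n_{j+1}$; it lies in $[\ell,2N]$. Then $n_j\geq s/4$, and $\gamma$ has no marked point in $V_{j+1}$ with probability at least $1/4$. Hence
\[
1\leq\sum_{j,s}\frac{16}{s}\sum_{o\in V_j\cap\gamma}\PP(\gamma\text{ avoids the points grounded for the root }o).
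\]
It remains to see that the paths $\gamma$ through $o$ which avoid the grounded points have total probability at most $2\psi_o$.

Shift $\gamma$ cyclically so that it starts at its first visit to $o$. This preserves its probability. If that visit precedes the first visit to $B$, the new path is a walk from $o$ that runs until it meets $B$, then $A$, and then $o$. Otherwise it is a walk from $o$ that runs until it meets $A$ and then $o$. In each of the two cases the new path determines $\gamma$ and ends at a stopping time, at which the walk is at $o$ after a visit to $B$. So each case contributes at most $\psi_o$.
\end{proof}

From now on $j$ and $s$ are fixed. In order to select a scale of conductances, we choose a \emph{level} $t>0$ and join $o$ to an absorbing vertex $\dagger$ by an edge of conductance $t$. Let $\Gamma$ be Green's matrix of the form $\cE_D(f)+tf(o)^2$ on the functions vanishing at the grounded points, extended by zero. Put $u:=\Gamma(o,\cdot)$, so that $0\leq u(x)\leq\Gamma(x,x)$. The dependence on $o$ and $t$ is suppressed, and we set $0/0:=0$.

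A \emph{loop} is a finite path $\gamma$ in $D$ from $o$ to $o$, and $S_\gamma$ is the set of its points. Let $q(\gamma)$ be the probability that the walk from $o$ runs through $\gamma$ alive and then jumps to $\dagger$. This weight is invariant under reversal of $\gamma$. \emph{It depends only on the marks in $S_\gamma$ and on the edges meeting $S_\gamma$.}

The walk from $x$ ends at $\dagger$ with probability $tu(x)$. By the Markov property,
\begin{equation}\label{eq:visit}
\sum_{\gamma\ni x}q(\gamma)=\frac{t\,u(x)^2}{\Gamma(x,x)},\qquad\sum_{\gamma:\ \min_\gamma u<v}q(\gamma)\leq tv\quad(v>0).
\end{equation}
The total weight of all loops is $F:=tu(o)=t/(t+\cC_\infty)$. The loops that reach distance $r_i$ from $o$ have the total weight
\[
a_i:=\frac{t}{t+\cC_\infty}-\frac{t}{t+\cC_i}.
\]
It follows directly that
\begin{equation}\label{eq:level}
\psi_o\leq9a_\Lambda\qquad\text{if }\ \cC_\infty/2\leq t\leq2\cC_\Lambda.
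\end{equation}

We call $\gamma$ \emph{small} if $|S_\gamma\cap V|\leq s\Lambda$. Every newly visited point of $V\setminus\{o\}$ is marked with probability $1/s$, so that
\begin{equation}\label{eq:small}
\E\sum_{\gamma\text{ not small}}q(\gamma)\leq e^{-\Lambda}.
\end{equation}

For $i<\Lambda$ let $E_i$ be the set of edges inside $\{r_i\leq|x-o|\leq r_{i+1}\}\subset V$. We have the energy estimates
\begin{equation}\label{eq:energy}
\cE_D(\min\{u,v\})\leq v\quad(v>0),\qquad t\sum_{e\in E_i}c_e|\nabla_eu|^2\leq a_i.
\end{equation}
The first follows by testing the equation for $u$ with $\min\{u,v\}$. For the second, let $u_i$ be defined like $u$, with all points at distance at least $r_i$ grounded. Then $u-u_i$ agrees with $u$ on $E_i$, and its energy is $u(o)-u_i(o)=a_i/t$.

\subsection{Sensitivity to single edges}
For $i<\Lambda$ let $\Sigma_i:=\{r_i+\ell\leq|x-o|\leq r_{i+1}-\ell\}$ and
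\[
I_i:=\sum_{e=xy\subset\Sigma_i}\frac{t\,|\nabla_eu|^2}{\Gamma(x,x)+\Gamma(y,y)}.
\]

\begin{lem}\label{lem:sens}
With $\Theta:=C\Lambda^3\min\{\sqrt s,\beta\}$ it holds that
\begin{equation}\label{eq:sens1}
\E I_i\leq\Theta\,\E a_i+N^{-20}.
\end{equation}
In the inclusion model, $\E_pF$ is non-increasing in $p$, and
\begin{equation}\label{eq:sens2}
\E_pI_i\leq C\Lambda^3\big(\E_pa_i-\partial_p\E_pF\big)+N^{-20}.
\end{equation}
\end{lem}
\begin{proof}
Write $c_e=\phi(\xi_e)$ with independent variables $\xi_e$ uniform on $(0,1)$ and a non-decreasing function $\phi$. Call $e$ heavy if $\xi_e>1-\frac1{4d}$, and put $c_*:=\phi(1-\frac1{4d})$.

The connected components formed by the heavy edges are dominated by a branching process with mean $1/2$. So all components meeting $D$ have at most $\Lambda$ points, except on an event whose probability is $N$ times exponentially small in $\Lambda$. This event is negligible, because $I_i\leq2dN$ by~\eqref{eq:visit}. Outside it, let $H$ be the component of a point $x\in\Sigma_i$. Its edges belong to $E_i$. Recall that $1/\Gamma(x,x)$ is the least energy of a function that equals $1$ at $x$ and vanishes at the grounded points.

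If $H$ contains no grounded point, its indicator function shows that $1/\Gamma(x,x)\leq2d\Lambda c_*$. If $H$ contains grounded points and $x$ is not one of them, let $\cC_H\geq c_*/\Lambda$ be the conductance between $x$ and these points within $H$. Extending the minimizer by zero gives $1/\Gamma(x,x)\leq\cC_H+2d\Lambda c_*\leq3d\Lambda^2\cC_H$, and thus
\[
u(x)^2/\Gamma(x,x)\leq3d\Lambda^2\cE_H(u).
\]
By~\eqref{eq:energy}, the edges for which the components of both endpoints contain grounded points contribute at most $C\Lambda^3a_i$ to $I_i$. For the other edges we use the first bound and $R_e:=\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y)\leq\Gamma(x,x)+\Gamma(y,y)$. This yields
\begin{equation}\label{eq:IX}
I_i\leq C\Lambda^3a_i+C\Lambda\sum_{e\in E_i}X_e,\qquad X_e:=\frac{t|\nabla_eu|^2}{R_e+1/c_*}.
\end{equation}

Now fix all variables except $c_e$, and let $\E_e$ denote the expectation over $c_e$. We may assume that not both endpoints of $e$ are grounded. Let $u^0$ and $R^0>0$ be the values of $u$ and $R_e$ for $c_e=0$. Put $\lambda_e:=t|\nabla_eu^0|^2/R^0$ and $Z=Z(c_e):=c_eR^0/(1+c_eR^0)$. The Sherman--Morrison formula gives
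\[
F=F|_{c_e=0}-\lambda_eZ,\qquad\nabla_eu=(1-Z)\nabla_eu^0,\qquad R_e=(1-Z)R^0.
\]
Hence $tc_e|\nabla_eu|^2=\lambda_eZ(1-Z)$ and $X_e\leq\lambda_e(1-Z)Z(c_*)$. Since $Z(c_*)\leq4d\,\E_eZ$, we obtain
\begin{equation}\label{eq:Xe}
\E_eX_e\leq4d\,\lambda_e\,\E_eZ\;\E_e(1-Z)=4d\big(\lambda_e\Var_eZ+\E_e[tc_e|\nabla_eu|^2]\big).
\end{equation}
The right-hand side will be estimated in three ways.

First, by~\eqref{eq:beta} it is at most $4d\beta\,\E_e[tc_e|\nabla_eu|^2]$. With~\eqref{eq:energy} and~\eqref{eq:IX} this proves~\eqref{eq:sens1} with the factor $\beta$.

Second, $\Var_eZ\leq2\Cov_e(Z,\xi_e)$. Indeed, equality holds for the indicator functions of $\{\xi_e>v\}$, the function $Z$ is an average of these, and the variance is convex. Let $\Xi:=\sum_{e\in E_i}(\xi_e-\frac12)$, and let $\Xi_\gamma$ be the part of this sum that belongs to edges meeting $S_\gamma$. As $F-a_i$ does not depend on the edges in $E_i$,
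\[
\sum_{e\in E_i}\E[\lambda_e\Var_eZ]\leq-2\,\E[F\,\Xi]=-2\,\E[a_i\Xi]=-2\sum_{\gamma\text{ reaches }r_i}\E[q(\gamma)\Xi_\gamma].
\]
Sample the environment and the walk together, revealing the mark and the unknown edges at a point when it is first visited. The values $\xi_e$, $e\in E_i$, in the order in which they are revealed, form an initial part of a sequence of independent uniform variables. If the walk runs through a small loop, then $\Xi_\gamma$ is a partial sum with at most $2ds\Lambda$ terms. By Hoeffding's maximal inequality, all these partial sums are at most $\sqrt{ds}\,\Lambda$ in modulus, except with probability $2e^{-\Lambda}$. With~\eqref{eq:small}, the last expression is therefore at most $2\sqrt{ds}\,\Lambda\,\E a_i+3dNe^{-\Lambda}$. This proves~\eqref{eq:sens1} with the factor $\sqrt s$.

Third, in the inclusion model let $\bar Z\geq Z(1)$ be the mean of $Z$ under the law of the inclusions. Differentiating the product measure gives
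\[
-\partial_p\E_pF=\sum_{e\subset D}\E_p[\lambda_e(\bar Z-Z(1))].
\]
All terms are non-negative, and $\Var_eZ\leq\E_e(Z-Z(1))^2\leq\bar Z-Z(1)$. This proves~\eqref{eq:sens2}.
\end{proof}

\subsection{Families of paths and contacts}
An \emph{$\ell$-path} is a nearest-neighbor path in $\Z^d$ that ends when it first reaches distance $\ell$ from its starting point. A path $w=(w_0,\dots,w_k)$ is given the weight
\[
\fn(w):=\zeta_{w_0}\pi(w_0)\prod_{i=1}^k\frac{c_{w_{i-1}w_i}}{\pi(w_{i-1})}(1-\zeta_{w_i}),
\]
where $\pi$ refers to the whole lattice. For $\theta>0$, a \emph{$\theta$-family} is a measure $\nu$ on $\ell$-paths such that
\begin{equation}\label{eq:family}
\nu\leq\theta\,\fn\qquad\text{and}\qquad\nu\{w:x\in w\}\leq1\quad\text{for all }x.
\end{equation}
Its total mass is denoted by $|\nu|$.

Families arise from the walks of the previous subsections, where $t=0$ is now allowed. For a walk from $o$, let $\mathbf w$ be the initial $\ell$-path of its first excursion from $o$ that reaches distance $\ell$. Let $H_o$ be an event for this walk on which it returns to $o$ alive after $\mathbf w$. With $\mathbf P_o$ denoting the law of the walk in the given environment, set
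\begin{equation}\label{eq:nu}
\nu(w):=\sum_{o\in V'}\zeta_o\,\mathbf P_o(H_o,\ \mathbf w=w).
\end{equation}
This measure satisfies the second condition in~\eqref{eq:family}. Indeed, the contribution of $o$ to $\nu\{w:x\in w\}$ is at most the probability that the walk from $x$ first meets the marked points of $V$ at $o$. For the first condition we will use
\begin{equation}\label{eq:dom}
\zeta_o\,\mathbf P_o(\mathbf w=w,\text{ the walk is alive at the end of }\mathbf w)\leq\frac{\fn(w)}{t+\cC_\Lambda}.
\end{equation}
This follows by summing over the earlier excursions, because the conductance from $o$ to the grounded points and the points at distance $\ell$ is at least $\cC_\Lambda$.

For an $\ell$-path $\alpha$ let $D_\alpha$ be the set of lattice points within distance $2\ell$ of $\alpha$. It contains every $\ell$-path that meets $\alpha$. We define the truncated capacity
\[
\capa_\theta(\alpha):=\min_{X,f}\big\{|X|+\theta\,\cE_{D_\alpha\setminus X}(f)\big\}.
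\]
Here $X\subset D_\alpha$, and $f:D_\alpha\setminus X\to\R$ equals $1$ on $\alpha$ and $0$ at the marked points. Replacing $D_\alpha$ by $D_\alpha\setminus S$ defines $\capa^S_\theta(\alpha)$. This quantity depends neither on the marks in $S$ nor on the edges meeting $S$. We have $\capa_\theta^S\leq\capa_\theta\leq N$ and $\capa^S_{2\theta}\leq2\capa^S_\theta$.

\begin{lem}\label{lem:cut}
Let $\nu$ be a $\theta$-family. If $Y$ is finite and $f:Y\to\R$ vanishes at the marked points, then
\begin{equation}\label{eq:cut}
\nu\{w\subset Y:\ \max\nolimits_wf\geq1\}\leq\theta\,\cE_Y(f).
\end{equation}
The paths that meet $\alpha$ and avoid $S$ have mass at most $\capa_\theta^S(\alpha)$.
\end{lem}
\begin{proof}
Stop each path in~\eqref{eq:cut} when it first meets $\{f\geq1\}$. The total weight of the $\ell$-paths with a given initial piece is at most the weight of this piece. The latter can only increase if $\pi$ is computed in the network on $Y$. The sum of the increased weights is at most the effective conductance in $Y$ between the marked points and $\{f\geq1\}$, and thus at most $\cE_Y(f)$.

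For the second claim let $(X,f)$ be a minimizer. The paths meeting $X$ have mass at most $|X|$. To the others we apply~\eqref{eq:cut} with $Y=D_\alpha\setminus(S\cup X)$.
\end{proof}

The symmetry of the lattice allows us to direct a family toward a given $\ell$-path $\alpha$. By Lemma~\ref{lem:geo} (see Appendix), we can choose for each $\ell$-path $w$ a set $\cI(w)$ of exactly $\ell^2$ isometries $g$ of $\Z^d$ such that $gw$ meets $\alpha$. Let $M:=2^dd!\,|V|\leq CN$.

\begin{lem}\label{lem:avg}
Let $\nu_\omega$ be a $\theta$-family of paths starting in $V'$, given as a measurable function of the environment. Then
\[
\bar\nu:=\frac1M\sum_w\sum_{g\in\cI(w)}\nu_{g^{-1}\omega}(w)\,\delta_{gw}
\]
is a $\theta$-family of paths meeting $\alpha$, and $\E|\bar\nu|=\ell^2\,\E|\nu|/M$.
\end{lem}
\begin{proof}
For each $g$, the image of $\nu_{g^{-1}\omega}$ under $g$ is a $\theta$-family for $\omega$ whose paths lie in $gV$. A given point belongs to $gV$ for exactly $M$ isometries. Hence $\bar\nu$ satisfies~\eqref{eq:family}. The formula for the mean holds because $g^{-1}\omega$ has the same law as $\omega$.
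\end{proof}

Next, the capacity of a piece of a loop is related to the sensitivity $I_i$. For a loop $\gamma$ let $\omega^\gamma$ be obtained from $\omega$ by independently resampling the marks in $S_\gamma$ and the edges meeting $S_\gamma$. Then $\omega^\gamma$ has the law of $\omega$ and is independent of $q(\gamma)$. Let $z_\gamma$ be the number of marks of $\omega^\gamma$ in $S_\gamma\cap V$. In the original environment define the \emph{contact number}
\[
K_\gamma:=\sum_{(x,y)}\min\{1,\theta/\Gamma(y,y)\}.
\]
The sum runs over the pairs of neighbors $x,y\in\Sigma_i$ with $x\in S_\gamma$ and $u(x)\geq\theta>2u(y)$. A term with $\Gamma(y,y)=0$ equals $1$.

\begin{lem}\label{lem:contact}
Let $\alpha$ be an $\ell$-path in $S_\gamma$ with $D_\alpha\subset\Sigma_i$. If $\min_\gamma u\geq\theta$, then
\begin{equation}\label{eq:contact1}
\capa_\theta(\alpha;\omega^\gamma)\leq2+z_\gamma+K_\gamma.
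\end{equation}
Furthermore,
\begin{equation}\label{eq:contact2}
\sum_\gamma q(\gamma)K_\gamma\leq8I_i.
\end{equation}
\end{lem}
\begin{proof}
Let $Y$ be the set of $y\in D_\alpha$ with $2u(y)<\theta$ that have a neighbor in $S_\gamma\cap D_\alpha$. Let $X$ consist of the marks of $\omega^\gamma$ in $S_\gamma\cap D_\alpha$ and of the points $y\in Y$ with $\Gamma(y,y)\leq\theta$. Let $f$ be the maximum of the functions
\[
\min\{1,2u/\theta\}\qquad\text{and}\qquad\Gamma(\cdot,y)/\Gamma(y,y),\quad y\in Y\setminus X.
\]
On $D_\alpha\setminus X$, the function $f$ vanishes at the marks of $\omega^\gamma$. It equals $1$ on $S_\gamma\cap D_\alpha$ and at the neighbors of this set. The resampled edges therefore carry no energy. The energy of a maximum is at most the sum of the energies. These are at most $2/\theta$, by~\eqref{eq:energy}, and $1/\Gamma(y,y)$. This proves~\eqref{eq:contact1}.

By~\eqref{eq:visit}, a pair $(x,y)$ contributes
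\[
\frac{tu(x)^2}{\Gamma(x,x)}\min\Big\{1,\frac{\theta}{\Gamma(y,y)}\Big\}\leq\frac{4t|\nabla_{xy}u|^2}{\max\{\Gamma(x,x),\Gamma(y,y)\}}
\]
to the sum in~\eqref{eq:contact2}. Here we used $\theta\leq u(x)\leq\Gamma(x,x)$ and $u(x)\leq2|\nabla_{xy}u|$. Each edge occurs in at most one orientation, and~\eqref{eq:contact2} follows.
\end{proof}

A loop that reaches distance $r_{i+1}$ contains many paths to which Lemma~\ref{lem:contact} applies. For $k=1,\dots,\Lambda^2$ let $\alpha_k(\gamma)$ be the $\ell$-path that $\gamma$ follows from its first visit to distance $r_i+10k\ell$. The sets $D_{\alpha_k(\gamma)}$ are pairwise disjoint and lie in $\Sigma_i$.

\subsection{Bounds on the transmission number}
We first treat a single level $t$. Let
\[
Q_i=Q_i(t):=\frac1s\sum_{o\in V'}\E a_i.
\]

\begin{lem}\label{lem:one}
For every $t>0$ it holds that $Q_\Lambda(t)\leq C\Lambda^2\Theta N/\ell^2$. In the inclusion model,
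\begin{equation}\label{eq:oneb}
\int_0^1Q_\Lambda(t)^2\,\mathrm{d}p\leq C\Lambda^{10}N^2/\ell^3.
\end{equation}
\end{lem}
\begin{proof}
Assume that $Q_\Lambda\geq C_0\Lambda^2N/\ell^2\geq1$ with a large constant $C_0$. Since $Q_1\leq N$, there is $i<\Lambda$ with $Q_i\leq2Q_{i+1}$. Put $Q:=Q_{i+1}\geq Q_\Lambda$, and call a loop long if it reaches distance $r_{i+1}$. We measure sets of triples $(o,\gamma,\omega)$ by $\frac1s\sum_o\E\sum_\gamma q(\gamma)$, so that the long loops have mass $Q$.

We have $\min_\gamma u\leq1/t$. By~\eqref{eq:visit}, the loops with $\min_\gamma u<N^{-3}/t$ have mass at most $N^{-2}$. Hence there is a deterministic $\theta>0$ such that the long loops with
\begin{equation}\label{eq:typ}
\theta\leq\min\nolimits_\gamma u<2\theta
\end{equation}
have mass at least $Q/\Lambda$. We call them typical. Let $\mu:=\ell^2Q/(4\Lambda M)$. For large $C_0$ we have $\mu\geq40\Lambda$.

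\emph{Step 1.} We claim that every $\ell$-path $\alpha$ satisfies
\begin{equation}\label{eq:anti}
\PP\big(\capa_\theta(\alpha)\geq\mu/4\big)\geq\frac1{4\Lambda}.
\end{equation}
Let $H_o$ be the event that the walk runs through a typical loop and jumps to $\dagger$, and that the minimum of $u$ on the loop is attained at or after the end of $\mathbf w$. Of a typical loop and its reversal, at least one has the last property. Since $\zeta_o$ is independent of $q$ and $u$, the measure $\nu$ in~\eqref{eq:nu} satisfies $\E|\nu|\geq Q/(2\Lambda)$.

On $H_o$, the walk after $\mathbf w$ meets $\{u<2\theta\}$ and ends at $\dagger$. This has conditional probability at most $2\theta t$. By~\eqref{eq:dom}, $\nu$ is a $2\theta$-family. The family $\bar\nu$ from Lemma~\ref{lem:avg} has $\E|\bar\nu|\geq2\mu$. Therefore
\begin{equation}\label{eq:bias}
\mu\leq\E\big[|\bar\nu|\,1_{\{|\bar\nu|\geq\mu\}}\big]=\frac1M\sum_{o\in V'}\sum_{\gamma\text{ long}}\ \sum_{g\in\cI(\mathbf w(\gamma))}\E\big[(\zeta_oq(\gamma)1_{H_o})(g^{-1}\omega)\,1_{\{|\bar\nu|\geq\mu\}}\big].
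\end{equation}

Fix a term, put $S:=gS_\gamma$, and consider an environment in which its integrand is positive. The set $D_\alpha$ lies within distance $5\ell$ of $go$ and hence in $gV$. Let $f:=\min\{1,u\circ g^{-1}/\theta\}$, where $u$ is computed in $g^{-1}\omega$. This function vanishes at the marked points of $D_\alpha\setminus\{go\}$. It equals $1$ on $S$ by~\eqref{eq:typ}, and its energy is at most $1/\theta$ by~\eqref{eq:energy}.

We split the paths of $\bar\nu$ into three groups and use Lemma~\ref{lem:cut}. Those through $go$ have mass at most $1$. The other paths that meet $S$ have mass at most $2$. The remaining ones have mass at most $\capa_{2\theta}^S(\alpha)$. Thus $\mu\leq3+2\capa_\theta^S(\alpha)$, which implies $\capa_\theta^S(\alpha)\geq\mu/4$.

In~\eqref{eq:bias} we may now replace both indicators by that of $\{\capa_\theta^S(\alpha)\geq\mu/4\}$. This event is independent of $(\zeta_oq(\gamma))(g^{-1}\omega)$, and it implies $\capa_\theta(\alpha)\geq\mu/4$. We obtain
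\[
\mu\leq\frac{\ell^2Q}{M}\,\PP\big(\capa_\theta(\alpha)\geq\mu/4\big),
\]
which is~\eqref{eq:anti}.

\emph{Step 2.} Let $\gamma$ be long and small. The $\Lambda^2$ variables $\capa_\theta(\alpha_k(\gamma);\omega^\gamma)$ are independent. By~\eqref{eq:anti}, one of them is at least $\mu/4$, except with probability $e^{-\Lambda/4}$. The binomial variable $z_\gamma$ has mean at most $\Lambda$, so that $z_\gamma\leq3\Lambda$ except with probability $e^{-\Lambda}$. Both exceptional events are independent of $q(\gamma)$. Together with the loops that are not small, they account for a mass of at most $3Ne^{-\Lambda/4}\leq Q/(2\Lambda)$.

The remaining typical loops have mass at least $Q/(2\Lambda)$. For them, \eqref{eq:contact1} gives $K_\gamma\geq\mu/4-2-3\Lambda\geq\mu/8$. Now~\eqref{eq:contact2} yields $\mu Q/(16\Lambda)\leq\frac8s\sum_o\E I_i$, that is,
\begin{equation}\label{eq:key}
Q^2\leq C\Lambda^2\,\frac{N}{\ell^2}\cdot\frac1s\sum_{o\in V'}\E I_i.
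\end{equation}
By~\eqref{eq:sens1}, the last factor is at most $2\Theta Q+N^{-19}$. This proves the first assertion.

In the inclusion model we insert~\eqref{eq:sens2} into~\eqref{eq:key} and apply Young's inequality. This gives
\[
Q_\Lambda^2\leq C\Lambda^{10}\frac N{\ell^2}\Big(\frac N{\ell^2}-\frac1s\sum_{o\in V'}\partial_p\E_pF\Big).
\]
This bound does not involve $i$ or $\theta$, and it also holds if the initial assumption on $Q_\Lambda$ fails. Since $0\leq F\leq1$ and $s\geq\ell$, integration over $p$ gives~\eqref{eq:oneb}.
\end{proof}

Summing Lemma~\ref{lem:one} over all dyadic levels would cost a factor $\log\kappa$. The next lemma avoids this. Once channels are abundant at some level, long loops at much lower levels are negligible.

\begin{lem}\label{lem:all}
For every distribution it holds that $W\leq C\Lambda^3\Theta N/\ell^2$.
\end{lem}
\begin{proof}
Assume that $W\geq C_0\Theta N/\ell^2$ with a large constant $C_0$. Let $1/\theta$ be a median of $\cC_\Lambda\in(0,\infty)$ with respect to the weights in~\eqref{eq:W}. So each of the events $\{\cC_\Lambda\geq1/\theta\}$ and $\{\cC_\Lambda\leq1/\theta\}$ contributes at least $W/2$ to $W$.

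Consider the walk with $t=0$. If $\cC_\Lambda\geq1/\theta$, let $H_o$ be the event whose probability is $\psi_o$; otherwise let $H_o$ be empty. By~\eqref{eq:dom}, the measure~\eqref{eq:nu} is a $\theta$-family with $\E|\nu|\geq W/2$. Lemmas~\ref{lem:avg} and~\ref{lem:cut} show that
\[
N\geq\E\capa_\theta(\alpha)\geq\mu:=\ell^2W/(2M)\qquad\text{for every $\ell$-path }\alpha.
\]

Now let $0<t\leq N^{-20}/\theta$, $o\in V'$ and $i<\Lambda$. Consider the sum of
\[
\E\big[q(\gamma)\capa_\theta(\alpha_1(\gamma);\omega^\gamma)\big]
\]
over the small loops that reach distance $r_{i+1}$. By independence and~\eqref{eq:small}, it is at least $\mu(\E a_{i+1}-e^{-\Lambda})$. By~\eqref{eq:visit}, the loops with $\min_\gamma u<\theta$ contribute at most $Nt\theta\leq N^{-19}$ to it. By Lemma~\ref{lem:contact}, the others contribute at most $(2+\Lambda)\E a_{i+1}+8\E I_i$. With~\eqref{eq:sens1} we arrive at
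\[
\mu\,\E a_{i+1}\leq C\Theta\,\E a_i+CN^{-19}.
\]
For large $C_0$ this gives $\E a_{i+1}\leq\frac12\E a_i+N^{-19}$. Iterating, we obtain $Q_\Lambda(t)\leq3N^{-18}$.

Let $\cT$ be the set of at most $CN^5$ powers of two from Lemma~\ref{lem:levels} (see Appendix). Applying~\eqref{eq:level} on the event $\{\cC_\Lambda\leq1/\theta\}$ gives
\[
\frac W2\leq9\sum_{t\in\cT,\ t\leq2/\theta}Q_\Lambda(t)+\frac CN.
\]
The levels $t\leq N^{-20}/\theta$ contribute at most $CN^{-13}$. There are at most $C\Lambda$ other levels in the sum, and Lemma~\ref{lem:one} applies to each of them.
\end{proof}

\begin{thm}\label{thm:trans}
Let the conductances be independent and identically distributed in $(0,\infty)$. Then the transmission number~\eqref{eq:T} satisfies
\[
\E T\leq CN\min\{\varrho^{-4/3},\beta\varrho^{-2}\}\log^CN\qquad\text{and}\qquad\Var T\leq CN.
\]
In the inclusion model it also holds that
\[
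\int_0^1(\E_pT)^2\,\mathrm{d}p\leq CL^2N^2\varrho^{-3}\log^CN.
\]
\end{thm}
\begin{proof}
If $\ell<\Lambda$, then $\varrho\leq100\Lambda^5$, and both bounds on the mean follow from $T\leq N$. Let $\ell\geq\Lambda$. By~\eqref{eq:W} and Lemma~\ref{lem:all},
\[
W(j,s)\leq C\Lambda^6N\min\Big\{\frac1s,\frac{\sqrt s}{\ell^2},\frac\beta{\ell^2}\Big\}\leq C\Lambda^6N\min\{\ell^{-4/3},\beta\ell^{-2}\}.
\]
There are at most $C\Lambda^2$ pairs $(j,s)$, so Lemma~\ref{lem:red} gives the first estimate.

In the inclusion model, let $\cT$ consist of the powers of two within a factor $2dN$ of a possible value of $c_e$. This set does not depend on $p$ and has at most $CL\Lambda$ elements. An effective conductance between two sets is within a factor $dN$ of the largest value $c_e$ such that the edges of conductance at least $c_e$ connect the sets. So $\cT$ always meets $[\cC_\Lambda,2\cC_\Lambda]$, and~\eqref{eq:level} gives $W\leq9\sum_{t\in\cT}Q_\Lambda(t)$. The last assertion follows from Lemma~\ref{lem:red}, \eqref{eq:oneb} and the triangle inequality in $L^2(0,1)$.

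It remains to bound the variance. Let $\cS$ be the Schur complement of the matrix of $\cE_D$ on $A\cup B$. The hitting probabilities in~\eqref{eq:T} are the entries of $-\cS_{AA}^{-1}\cS_{AB}$ and $-\cS_{BB}^{-1}\cS_{BA}$. Hence
\begin{equation}\label{eq:schur}
T=\tr\big(\cS_{AA}^{-1}\cS_{AB}\cS_{BB}^{-1}\cS_{BA}\big)=\int_0^12\lambda\,N_\lambda\,\mathrm{d}\lambda,
\end{equation}
where $N_\lambda$ counts the singular values of the contraction $\cS_{AA}^{-1/2}\cS_{AB}\cS_{BB}^{-1/2}$ that exceed $\lambda$. This is the number of negative eigenvalues of
\[
\begin{pmatrix}\lambda\cS_{AA}&\cS_{AB}\\ \cS_{BA}&\lambda\cS_{BB}\end{pmatrix}.
\]
Changing one conductance changes $\cS$ by a matrix of rank at most one, and the displayed matrix by one of rank at most two. So $T$ changes by at most $2$. The Efron--Stein inequality~\cite[Ch.~3]{BLM} gives $\Var T\leq CN$.
\end{proof}

\section{Approximation of the inverse}\label{sec:green}
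We return to the operator~\eqref{eq:op}. High accuracy is obtained by passing through a sequence of layers, as in~\cite{BH,Beb}. Theorem~\ref{thm:trans} takes the place of the Caccioppoli and Poincar\'e inequalities used there.

\begin{lem}\label{lem:layers}
Let $b$ be a cluster of side $R\geq m:=\lceil\log_2(1/\eps)\rceil$. Put $\varrho:=\lfloor R/m\rfloor$ and $D:=\{x\in\Z^d:\dist(x,b)\leq R\}$. Let $T_j$ be the transmission number in $D$ for $\varrho$ and the set $A_j:=\{x:\dist(x,b)\leq j\varrho\}$. Then
\[
k_b(\eps)\leq4\sum_{j=0}^{m-1}T_j.
\]
\end{lem}
\begin{proof}
Let $B_j:=\{x\in\Z^d:\dist(x,b)\geq(j+1)\varrho\}$. If $v$ is $\cL$-harmonic outside $A_j$, then $P_{B_j}v$ agrees with $v$ on $B_j$ and is therefore $\cL$-harmonic outside $A_{j+1}$. Since the sets $B_j$ decrease and contain $b^*$, it follows that
\[
P_{b^*}P_b=P_{b^*}(P_{B_{m-1}}P_{A_{m-1}})\cdots(P_{B_0}P_{A_0}).
\]
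The factor $P_{B_j}P_{A_j}$ has at most $4\tr(P_{B_j}P_{A_j})$ singular values above $1/2$. By the product inequality for singular values, $P_{b^*}P_b$ has at most $4\sum_j\tr(P_{B_j}P_{A_j})$ singular values above $2^{-m}\leq\eps$. It remains to show that $\tr(P_{B_j}P_{A_j})\leq T_j$.

As $P_X$ is the harmonic extension from $X$, this trace equals the sum~\eqref{eq:T} for the walk on $\Z^d$ that is killed outside $\Omega$. The sum increases if $\Omega$ is replaced by a cube $\Omega'\supset\Omega\cup D$. A walk from $A_j$ first meets $B_j$ in $D$, so $B_j$ may then be replaced by $B_j\cap D$.

Eliminating the unknowns in $\Omega'\setminus D$ leaves the matrix of $\cE_D$ plus a positive semidefinite matrix. The latter is supported on the boundary points of $D$, which belong to $B_j$. In~\eqref{eq:schur} it increases $\cS_{BB}$ and leaves the other blocks unchanged. Hence the trace is at most $T_j$.
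\end{proof}

\begin{thm}\label{thm:rank}
Let $d\geq2$, and let the conductances in~\eqref{eq:op} be independent and identically distributed in $(0,\infty)$. Let $b$ be a cluster of side $R$. Then there is a separable approximation
\[
G_k(x,y)=\sum_{i=1}^ku_i(x)v_i(y),\qquad x\in b,\ y\in b^*,
\]
such that
\[
|f^T(G-G_k)g|\leq\eps\,(f^TGf)^{1/2}(g^TGg)^{1/2}
\]
for all $f$ supported in $b$ and all $g$ supported in $b^*$, and whose random rank $k=k_b(\eps)$ satisfies
\[
\E k\leq C\min\{R^{d-4/3},\,\beta R^{d-2}\}\,|\log\eps|^3\log^C(3R).
\]
\end{thm}
\begin{proof}
We have $f^TGg=\langle P_{b^*}P_bGf,Gg\rangle$. Truncating the singular value decomposition of $P_{b^*}P_b$ gives $G_k$. If $R\geq m$, the bound on $\E k$ follows from Lemma~\ref{lem:layers} and Theorem~\ref{thm:trans} with $N=(3R)^d$ and $\varrho\geq R/(2m)$. If $R<m$, then $k\leq R^d\leq m^2R^{d-2}$.
\end{proof}

\begin{thm}\label{thm:main}
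Let $d=3$, and let the conductances in~\eqref{eq:op} be independent and identically distributed in $(0,\infty)$. For every realization there is an $\cH^2$-matrix $\tilde G$ on the partition of Sect.~\ref{sec:hmat} that satisfies~\eqref{eq:err}, and hence $\|G-\tilde G\|_2\leq\eps\|G\|_2$, such that
\[
\E\,\mathrm{stor}(\tilde G)\leq C\,n\,\min\{n^{1/9},\sqrt\beta\}\,\log^C(n/\eps).
\]
In the inclusion model it also holds that
\[
\int_0^1\E_p\,\mathrm{stor}(\tilde G)\,\mathrm{d}p\leq C\,L^2\,n\,\log^C(n/\eps).
\]
The same bounds apply to the cost of multiplying $\tilde G$ by a vector.
\end{thm}
\begin{proof}
Take $\tilde G$ from Lemma~\ref{lem:h2}, and let $m:=\lceil\log_2(1/\eps')\rceil\leq C\log(n/\eps)$. There are $n/R^3$ clusters of side $R$, and $R$ takes $J+1$ values. By~\eqref{eq:stor}, it suffices to estimate $R^{-3}\,\E k_b^2$. For $R<m$ this is at most $m^3$. For $R\geq m$, Lemma~\ref{lem:layers} and Theorem~\ref{thm:trans} give
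\[
\frac{\E k_b^2}{R^3}\leq\frac{16m}{R^3}\sum_{j<m}\big((\E T_j)^2+\Var T_j\big)\leq C\Big(1+\min\Big\{R^{1/3},\frac{\beta^2}R\Big\}\Big)\log^C(n/\eps).
\]
The minimum is at most $n^{1/9}$. It is also at most $(R^{1/3})^{3/4}(\beta^2/R)^{1/4}=\sqrt\beta$.

In the inclusion model we integrate the first inequality over $p$. The last part of Theorem~\ref{thm:trans} and $N^2\varrho^{-3}\leq Cm^3R^3$ then give the bound $CL^2\log^C(n/\eps)$.
\end{proof}

\begin{example}\label{ex:beta}
Assume that $\log c_e$ has an absolutely continuous distribution function $\Phi$ with $\Phi(1-\Phi)\leq\beta_0\Phi'$. As a function of $x=\log c_e$, the variable $Z=Z_\tau$ satisfies $Z'=Z(1-Z)$. Writing $Z=\int_0^11_{\{Z>z\}}\,\mathrm{d}z$ and using the convexity of the variance, we obtain
\[
\Var Z\leq\int_\R\Phi(1-\Phi)\,Z'\,\mathrm{d}x\leq\beta_0\,\E[Z(1-Z)].
\]
Hence $\beta\leq1+\beta_0$. One may take $\beta_0=\frac14\log\kappa$ for log-uniform conductances of contrast $\kappa$, and $\beta_0=\sqrt{\pi/2}\,\sigma$ if $\log c_e$ is normal with variance $\sigma^2$. Up to powers of $\log(n/\eps)$, the bound~\eqref{eq:main1} becomes $n\sqrt{1+\log\kappa}$ and $n\sqrt{1+\sigma}$, respectively.
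\end{example}

\begin{rem}
For two-phase media, \eqref{eq:main2} does not contain the contrast. By Markov's inequality, for given $n$, $\kappa$ and $\eps$ the expected storage is at most $C\delta^{-1}n\log^C(n/\eps)$ for all $p$ outside a set of measure $\delta$. For every $p$, including the percolation threshold, it is at most $Cn^{10/9}\log^C(n/\eps)$.

If $\tilde G$ is to serve as a preconditioner, one needs $\|I-\cL\tilde G\|_2\leq\eps$. The condition number of $\cL$ is at most $C\kappa n^{2/3}$, so this only replaces $\log(n/\eps)$ by $\log(n\kappa/\eps)$ in Theorem~\ref{thm:main}.
\end{rem}

\section*{Appendix}
The first lemma expresses that two curves with different directions meet in a two-dimensional set of relative positions.

\begin{lem}\label{lem:geo}
For any $\ell$-paths $\alpha$ and $w$ there are at least $\ell^2$ isometries $g$ of $\Z^d$ such that $gw$ meets $\alpha$.
\end{lem}
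\begin{proof}
After applying isometries to both paths, we may assume that the displacement $v$ of $\alpha$ satisfies $v_1=\ell$, $v_2\geq0$, and that the displacement $v'$ of $w$ satisfies $v_1'\leq0$, $v_2'=\ell$. Project everything onto the first two coordinates. The lattice generated by the projections of $v$ and $v'$ has index $v_1v_2'-v_2v_1'\geq\ell^2$ in $\Z^2$.

Repeat the two projected paths periodically in both directions. The resulting lattice paths stay within a bounded distance of two non-parallel lines. Hence they share a vertex, also after the second has been shifted by any $z\in\Z^2$. So every residue class contains a shift for which the projection of $w$ meets that of $\alpha$. Each such shift extends to a translation of $\Z^d$ for which $w$ meets $\alpha$.
\end{proof}

The second lemma shows that polynomially many levels suffice for any distribution. We use the notation of Sect.~\ref{sec:trans}.

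\begin{lem}\label{lem:levels}
There is a deterministic set $\cT$ of at most $CN^5$ powers of two such that for every root $o$
\[
\E\big[\psi_o\,1_{\{\cT\cap[\cC_\infty/2,\,2\cC_\Lambda]=\emptyset\}}\big]\leq CN^{-2}.
\]
\end{lem}
\begin{proof}
Write $c_e=\phi(\xi_e)$ as in the proof of Lemma~\ref{lem:sens}, and let $P:=N^4$. Let $\cT$ consist of the powers of two within a factor $2P$ of one of the quantiles $\phi(k/P)$, $0<k<P$. If $\cT$ misses $[\cC_\infty/2,2\cC_\Lambda]$, then the interval $\mathcal J:=[\cC_\infty/P,P\cC_\Lambda]$ contains none of these quantiles.

Except with probability $(dN)^2/P$, the variables $\xi_e$ of the edges of $D$ lie in distinct intervals $[k/P,(k+1)/P)$. Then there is a quantile between any two conductances, so at most one edge $e_0$ has its conductance in $\mathcal J$. Call the other edges strong or weak according to whether their conductance lies above or below $\mathcal J$. With $\delta:=dN/P$, it suffices to show that $\psi_o\leq2\delta$ in this situation.

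A self-avoiding path of strong edges has resistance less than $\delta/\cC_\Lambda$. Hence the set $H$ of points joined to $o$ by strong edges contains no grounded point and no point at distance $r_\Lambda$ or more. At least two edges leave $H$. One of them is weak, so $\cC_\infty>0$.

The weak edges have total conductance less than $\delta\cC_\infty$. They therefore cannot separate $o$ from the grounded points, and there is a self-avoiding connection without weak edges. It has to use $e_0$. This path and the edges leaving $H$ show that
\[
\frac1{\cC_\infty}\leq\frac1{c_{e_0}}+\frac\delta{\cC_\Lambda},\qquad\cC_\Lambda\leq c_{e_0}+\delta\cC_\infty.
\]
Since $\cC_\infty\leq\cC_\Lambda$, we obtain $(1-\delta)\cC_\Lambda\leq c_{e_0}\leq\cC_\infty/(1-\delta)$, and thus $\psi_o\leq2\delta$.
\end{proof}

\end{document}
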